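# Competitive Context-Tree Prediction Under Additive Noise With Regret Logarithmic in the Depth

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study online prediction of a bounded deterministic signal that is seen only through additive noise. The competitors are the partitions of a depth-$D$ context tree with arbitrary known predictors at its nodes. Existing bounds on the regret accumulated over $n$ samples have order $\sqrt{2^Dn}$ or $2^D$, and are vacuous once $2^D\ge n$. We show that the noise itself removes this exponential dependence. For every bounded noise with a density, a predictor that does not know the density has vanishing regret per sample whenever $\ln D=o(n)$. For densities with a power-law edge of exponent $\alpha$, we determine the minimax regret up to constants for all $n$ and $D$. For deep trees it has order $n^{1/(\alpha+2)}(\ln D)^{(\alpha+1)/(\alpha+2)}$. We also find the minimax order for deep trees under Gaussian noise. Finally, under bounded noise, piecewise affine models of unlimited depth can be matched if and only if the noise has a density.**

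***Index Terms*—Additive noise, competitive prediction, context tree, minimax regret, nonlinear prediction.**

## I. Introduction

This letter concerns the prediction of an arbitrary deterministic signal $x[t]$, scaled so that $|x[t]|\le1$, from the observations $Y[t]=x[t]+N[t]$, $t\ge0$. The noise is i.i.d. with mean zero and variance $\sigma^2$. Except where it is said to be Gaussian, it satisfies $|N[t]|\le b$, so $|Y[t]|\le b_y\triangleq1+b$. A sequential predictor forms $\hat X[t]$ from $Y[0],\dots,Y[t-1]$ and never sees the clean signal. Its regret against a competitor $X'$ is

$$R_n(\hat X,X')\triangleq E\sum_{t=1}^n\Big[(x[t]-\hat X[t])^2-(x[t]-X'[t])^2\Big].\tag{1}$$

The competitor may be selected with knowledge of the whole signal, but not of the noise realization.

Our competitors are those of Yilmaz and Kozat [1]. A context tree of depth $D$ divides the range of $Y[t-1]$, each node carries a sequential predictor, and each pruning $\Omega$ of the tree defines a piecewise predictor. Theorem 1 of [1] gives regret $O(\sqrt{2^Dn})$ against every pruning.

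The best bound available from known methods is $O(|\Omega|)$, where $|\Omega|\le2^D$ is the number of regions. It follows by combining the context-tree mixture of [2], [3] with the zero-mean argument of [1], [4]. Regret logarithmic in the number of competitors is now known even for heavy-tailed observations [5], but here this logarithm has order $2^D$. Smoothed online learning [6], [7] exploits randomness in the contexts, but its bounds grow with the dimension of the class, which can again have order $2^D$. None of these results is informative for the worst pruning when $2^D\ge n$.

We introduce a predictor for which the condition $2^D=o(n)$ becomes $\ln D=o(n)$, and we prove matching lower bounds. The signal is fixed before the noise is drawn. Hence $Y[t]$ also indicates how the nodes would have performed had $Y[t-1]$ taken a nearby value, and regions that have never been visited can be trained. To use this, we evaluate the node predictors at hypothetical values of their last input. This is possible whenever the node rules are known, as are the affine rules of [1]. It takes more computation than the algorithm of [1].

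Training one learner per context on counterfactual losses is the idea of cross-learning [8], [9]. Those works treat adversarial losses with i.i.d. contexts, whereas our context law is unknown and moves with $x[t-1]$. We estimate this law from a single sample, in the spirit of the loss estimates of [10], [11]. Our update uses Catoni's quadratic factor [12], and it cancels a second-order term against the curvature of the loss as in [5], [13]. The scale $\ln n/\ln\ln n$ in the Gaussian case is familiar from empirical Bayes estimation [14], [15].

Section II gives the algorithm, the results and the proofs. Section III gives examples and concludes.

## II. Algorithm Description and Results

The tree is obtained by repeatedly halving $[-b_y,b_y]$. A node $\rho$ of depth $|\rho|=j$ owns an interval $\Delta_\rho$ of length $h_j=2b_y2^{-j}$. Its prediction $\hat X_\rho[t]$ is a known Borel function of $Y[0],\dots,Y[t-1]$. Clipping can only reduce a competitor's loss, so we assume that all node outputs lie in $[-1,1]$. A partition $\Omega$ is the set of leaves of a complete subtree, and $\hat X_\Omega[t]=\hat X_\rho[t]$ for the $\rho\in\Omega$ with $Y[t-1]\in\Delta_\rho$.

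Our basic component is a *pooling rule*. It takes an interval $I$, a kernel $K(y,y')$, a function $\lambda(y)>0$ and $m$ sequential predictors with outputs in $[-1,1]$. Let $g_{i,t}(y)$ be the output of the $i$th predictor at time $t$ when $Y[t-1]$ is replaced by $y$. Put $B=16+4\sigma^2$. For each $y\in I$, start from $w_{i,1}=w_{i,2}=1/m$ and, suppressing the argument $y$, define

$$\begin{aligned}
\bar g_t&=\sum_iw_{i,t}\,g_{i,t},\\
Z_{i,t}&=\frac{K(y,Y[t-1])}{2B\lambda(y)}\,(g_{i,t}-\bar g_t)\Big(2Y[t]-\tfrac32\bar g_t-\tfrac12g_{i,t}\Big),\\
w_{i,t+2}&\propto w_{i,t}\big(1+Z_{i,t}+\tfrac12Z_{i,t}^2\big),\qquad\sum_iw_{i,t+2}=1.
\end{aligned}\tag{2}$$

The rule predicts $\bar g_t(Y[t-1])$. Since the update skips a step, the function $\bar g_t(\cdot)$ depends only on $Y[0],\dots,Y[t-2]$.

Suppose that the noise has a density $p$, and write $p_x(y)=p(y-x)$. We view $K(y,x+N)$ as an estimate of $p_x(y)$, with bias and second moment

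$$\beta_x(y)=EK(y,x+N)-p_x(y),\qquad v_x(y)=EK(y,x+N)^2.$$

With the convention $0/0=0$, its error on $I$ is

$$\varepsilon_I(x)\triangleq\int_I\left[\frac{\beta_x^2}{p_x+|\beta_x|}+\Big(\frac{v_x}{\lambda}-p_x\Big)_+\right]dy.\tag{3}$$

We give each node $\rho$ of depth $j$ a second, *pooled* predictor $\tilde X_\rho[t]$. It is rule (2) with $I=\Delta_\rho$ and $m=D-j+1$, where $g_{i,t}(y)$ comes from the node of depth $j+i-1$ that contains $y$. Fix a degree $q\ge0$. Let $P_0,\dots,P_q$ be the orthonormal Legendre polynomials on $\Delta_\rho$, extended by zero, and use

$$K(y,y')=\sum_{l=0}^qP_l(y)P_l(y'),\qquad\lambda=\frac{2(q+1)^2}{h_j}.\tag{4}$$

Set $\mathcal E_j\triangleq\sup_{|x|\le1}\sum_{|\rho|=j}\varepsilon_{\Delta_\rho}(x)$. The algorithm in Fig. 1 combines the original and pooled predictors by context-tree weighting [2], [3]. It needs neither $n$ nor $p$, and $b^2$ may replace $\sigma^2$ in $B$.

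> **Initialize:** $a=1/(2(b_y+1)^2)$, and $\Gamma_\rho=\tilde\Gamma_\rho=F_\rho=1$ for all $\rho$.
>
> **For** $t=1,2,\dots$, let $\rho_0,\dots,\rho_D$ be the nodes containing $Y[t-1]$, from root to leaf. Write $\rho',\rho''$ for the children of $\rho$.
>
> (A) Compute $\hat X_\rho[t]$ and $\tilde X_\rho[t]$ at these nodes.
>
> (B) Set $\bar X_D=\hat X_{\rho_D}[t]$. For $i=D-1,\dots,0$ and $\rho=\rho_i$, set
> $$\bar X_i=\big(\Gamma_\rho\hat X_\rho[t]+\tilde\Gamma_\rho\tilde X_\rho[t]+F_{\rho'}F_{\rho''}\bar X_{i+1}\big)/(3F_\rho).$$
> Output $\hat X[t]=\bar X_0$.
>
> (C) Observe $Y[t]$. At the same nodes, multiply $\Gamma_\rho$ by $e^{-a(Y[t]-\hat X_\rho[t])^2}$ and $\tilde\Gamma_\rho$ by $e^{-a(Y[t]-\tilde X_\rho[t])^2}$.
>
> (D) Set $F_{\rho_D}=\Gamma_{\rho_D}$ and, moving upward, $F_\rho=(\Gamma_\rho+\tilde\Gamma_\rho+F_{\rho'}F_{\rho''})/3$.

Fig. 1. Context-tree prediction with pooling. Line (A) runs (2) over the stored past at the single point $y=Y[t-1]$. For fixed $q$, this takes $O(D^2t)$ operations and node evaluations.

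Below, $c$ and $C$ are positive constants that depend only on the noise law and $q$, and $\asymp$ denotes equality up to such constants.

***Theorem 1:*** Let the noise be bounded and have a density. For all node predictors, signals, $n$ and $\Omega$, the algorithm of Fig. 1 satisfies

$$R_n(\hat X,\hat X_\Omega)\le C\min\Big\{|\Omega|,\ \min_{0\le j\le D}\big[2^j\ln(D-j+2)+n\mathcal E_j\big]\Big\}.\tag{5}$$

Moreover, $\mathcal E_j\to0$ as $j\to\infty$. Hence the regret is uniformly $o(n)$ whenever $\ln D=o(n)$. The bound $C|\Omega|$ also holds without a density.

To state optimality, define the minimax regret

$$\mathcal R(n,D)\triangleq\sup_{\text{node predictors}}\ \inf_{\hat X}\ \sup_{x,\Omega}\ R_n(\hat X,\hat X_\Omega).$$

Here $\hat X$ may be randomized and may know $n$, the noise law and the node rules. We say that the noise has *edge exponent* $\alpha>-1$ if $p(z)=(b^2-z^2)^\alpha p_*(z)$ on $(-b,b)$, where $p_*$ is positive and infinitely differentiable on $[-b,b]$. Uniform noise has $\alpha=0$.

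***Theorem 2:*** If the noise has edge exponent $\alpha$, then for all $n,D\ge1$,

$$\mathcal R(n,D)\asymp\max_{0\le j\le D}\min\big\{2^j\ln(D-j+2),\ n2^{-(\alpha+1)j}\big\}.\tag{6}$$

The algorithm of Fig. 1 attains this order simultaneously for all $\alpha<2q+1$. In particular, if $n\ge3$ and $2\log_2n\le D\le e^n$, then

$$\mathcal R(n,D)\asymp n^{\frac1{\alpha+2}}(\ln D)^{\frac{\alpha+1}{\alpha+2}}.\tag{7}$$

For Gaussian noise the root region is $\mathbb R$. We let each region be split into two arbitrary intervals, and we include the choice of tree in the first supremum of $\mathcal R$.

***Theorem 3:*** Let the noise be Gaussian with $\sigma>0$. If $n\ge3$, $D\ge2\log_2n$ and $\nu\triangleq n/\ln D$ exceeds a constant depending on $\sigma$, then

$$\mathcal R(n,D)\asymp\ln D\,\frac{\ln\nu}{\ln\ln\nu}.\tag{8}$$

Pooling also removes the depth limit from Corollary 1 of [1]. Let $\mathcal R_\infty(n)$ be the minimax regret against all piecewise affine functions of $Y[t-1]$, with arbitrary coefficients and partitions of any depth.

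***Corollary 1:*** For bounded noise, $\mathcal R_\infty(n)=o(n)$ if and only if the noise has a density. For edge exponent $\alpha$,

$$\mathcal R_\infty(n)=O\big(n^{\frac1{\alpha+2}}(\ln n)^{\frac{\alpha+1}{\alpha+2}}\big),$$

and for Gaussian noise, $\mathcal R_\infty(n)=O(\ln^2n/\ln\ln n)$. These upper bounds hold even against all Borel functions of $Y[t-1]$.

*Remark 1:* The improvement is caused by the noise. Without noise, let the nodes of depth $D-1$ predict $1$ and their children predict $-1$. Let the signal alternate between a point in a new region of depth $D-1$, away from $\pm1$, and a random sign. At the times of the former, let all nodes predict correctly. Some partition then has zero loss, and every sequential predictor has regret of order $\min\{n,2^D\}$.

*Remark 2:* Access to the node rules is also necessary. Suppose that only the realized outputs are visible and that $p$ is bounded. Take i.i.d. signs $x[t]$. In each region of depth $D-1$, let a hidden coin decide whether the parent outputs $x[t]$ and its children $-x[t]$, or the reverse. Shallower nodes, and nodes not containing $Y[t-1]$, output zero. One partition has zero loss, while every first visit to a region costs the predictor at least $1$ in expectation. Each region has probability $O(2^{-D})$ at each step, so the regret again has order $\min\{n,2^D\}$.

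The upper bounds rest on the following property of (2).

***Lemma 1:*** Suppose that $v_x(y)$ is always finite. For every Borel map $s:I\to\{1,\dots,m\}$, consider the competitor that follows predictor $s(Y[t-1])$. The regret of (2) against it, over the times with $Y[t-1]\in I$, is at most

$$4B\ln m\int_I\lambda(y)\,dy+35\sum_{t=1}^n\varepsilon_I(x[t-1]).\tag{9}$$

*Proof of Lemma 1:* Fix $y$ and $t$, let $i=s(y)$, and let $E'$ denote expectation given $Y[0],\dots,Y[t-2]$. Write $p,\beta,v$ for the values at $y$ with $x=x[t-1]$. Put $\eta=1/(2B\lambda(y))$ and $d_l=g_{l,t}-\bar g_t$, and define

$$\ell_t(y)=(x[t]-\bar g_t)^2-(x[t]-g_{i,t})^2,\qquad u=\Big(d_i^2+\sum_lw_{l,t}d_l^2\Big)^{1/2}.$$

Then $u^2=\sum_lw_{l,t}(g_{l,t}-g_{i,t})^2\le4$ and $|\ell_t|\le4u$. Independence of $N[t-1]$ and $N[t]$ gives

$$E'Z_{l,t}=\eta(p+\beta)\big[2d_l(x[t]-\bar g_t)-d_l^2/2\big],\qquad E'Z_{l,t}^2\le\eta^2Bvd_l^2.$$

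Since $(1+z+z^2/2)(1-z+z^2/2)\ge1$, we have $\ln(1+z+z^2/2)\ge z-z^2/2$ for all real $z$. Apply this to the $i$th factor in (2), and apply $\ln(1+z)\le z$ to the normalizer. Using $\sum_lw_{l,t}d_l=0$, we get

$$\begin{aligned}
\frac1\eta E'\ln\frac{w_{i,t+2}}{w_{i,t}}&\ge(p+\beta)\Big(\ell_t+\frac{u^2}2\Big)-\frac{vu^2}{4\lambda}\\
&\ge p\,\ell_t+\frac{pu^2}4-5|\beta|u-\Big(\frac v\lambda-p\Big)_+.
\end{aligned}$$

For $0\le u\le2$,

$$5|\beta|u-\frac{pu^2}{4}\le\min\Big\{10|\beta|,\frac{25\beta^2}p\Big\}\le\frac{35\beta^2}{p+|\beta|}.$$

Take expectations and sum over $t$. The logarithms telescope separately over odd and even times, to a total of at most $2\ln m$. Integration over $y$ then bounds $\sum_t\int_Ip_{x[t-1]}(y)E\ell_t(y)\,dy$ by (9). This sum is the stated regret, because $Y[t-1]$ is independent of the function $\ell_t(\cdot)$. □

*Proof of Theorem 1:* The map $z\mapsto e^{-a(Y[t]-z)^2}$ is concave on $[-1,1]$. By Jensen's inequality and induction from the leaf upward, round $t$ multiplies $F_{\rho_i}$ by at most $e^{-a(Y[t]-\bar X_i)^2}$.

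Let $X'$ use a partition with $k$ regions and follow either $\hat X_\rho$ or $\tilde X_\rho$ in each region. Expanding line (D) along its subtree, which has $2k-1$ nodes, gives

$$3^{-(2k-1)}e^{-a\sum_t(Y[t]-X'[t])^2}\le F_{\rm root}\le e^{-a\sum_t(Y[t]-\hat X[t])^2}.$$

Replacing $Y[t]$ by $x[t]$ lowers the expected loss of every sequential predictor by $\sigma^2$ per sample. Therefore

$$R_n(\hat X,X')\le a^{-1}(2k-1)\ln3.\tag{10}$$

This proves the bound $C|\Omega|$.

Next fix $j$ and truncate the subtree of $\Omega$ at depth $j$. Let $X'$ follow $\tilde X_\rho$ at the resulting leaves of depth $j$, and $\hat X_\rho$ at the others. Then (10) applies with $k\le2^j$. Within a leaf of depth $j$, the partition $\Omega$ selects one of $D-j+1$ depths as a function of $y$. Since $\int_{\Delta_\rho}\lambda=2(q+1)^2$, Lemma 1 gives

$$R_n(X',\hat X_\Omega)\le8B(q+1)^22^j\ln(D-j+1)+35n\mathcal E_j.$$

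Adding the two bounds proves (5).

It remains to show that $\mathcal E_j\to0$. On a region $I$ of depth $j$, define

$$\mathsf Tg(y)=\int K(y,y')g(y')\,dy',\qquad\mathsf Sg(y)=\frac1\lambda\int K(y,y')^2g(y')\,dy'.$$

Thus $\beta_x=\mathsf Tp_x-p_x$ and $v_x/\lambda=\mathsf Sp_x$. The bound $P_l^2\le(2l+1)/h_j$ gives $\int K(y,y')^2dy'=K(y,y)\le\lambda/2$. The Cauchy–Schwarz inequality then gives $\int|K(y,y')|\,dy'\le q+1$. As $K$ is symmetric, $\|\mathsf T\|\le q+1$ and $\|\mathsf S\|\le1/2$ on both $L_1(I)$ and $L_\infty(I)$. Hence

$$\varepsilon_I(x)\le\int_I\big[|\mathsf Tp_x-p_x|+(\mathsf Sp_x-p_x)_+\big]\le(q+3)\int_Ip_x.\tag{11}$$

Let $g\ge0$ be continuous with compact support and modulus of continuity $\omega_g$. Replacing $p$ by $g$ changes the middle term of (11), summed over the regions, by at most $(q+4)\|p-g\|_1$. Since $\mathsf T$ preserves constants, the integrand for $g$ is at most $(q+2)\omega_g(h_j)$. Thus

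$$\mathcal E_j\le(q+4)\|p-g\|_1+2b_y(q+2)\,\omega_g(h_j).$$

Let $j\to\infty$ and then $g\to p$ in $L_1$. The $o(n)$ claim follows from (5) by fixing $j$, letting $n\to\infty$, and then letting $j\to\infty$. □

Both lower bounds come from the next lemma, which holds for any tree.

***Lemma 2:*** Let $j<D$ and $m=D-j+1$, and let $A_1,\dots,A_J$ be intervals inside distinct regions of depth $j$. For each $l$, let $(U_l,V_l)$ be a random element of $[-1,1]\times\{\pm1\}$, independent of a noise sample $N$. Put $Y_l=U_l+N$ and

$$r_l(y)=E[V_l\mid Y_l=y],\qquad\chi_l=E\,r_l(Y_l)^2,\qquad\gamma_l=E\big[r_l(Y_l)^2\mathbf 1\{Y_l\in A_l\}\big].$$

If every $\chi_l$ is positive, then

$$\mathcal R(n,D)\ge\frac1{14}\sum_{l=1}^J\gamma_l\min\Big\{\frac nJ,\frac{\ln m}{\chi_l}\Big\}.\tag{12}$$

*Proof of Lemma 2:* We first construct a random signal. Let $T=\lceil n/2\rceil$ and $\theta_l=\min\{1,J\ln m/(2T\chi_l)\}^{1/2}$. Draw hidden indices $s_1,\dots,s_J\in\{1,\dots,m\}$. For each $\tau=1,\dots,T$, draw $l_\tau\in\{1,\dots,J\}$ and signs $\xi_{1,\tau},\dots,\xi_{m,\tau}$. All these draws are uniform and independent. The collection $\mathcal W$ of all $l_\tau$ and $\xi_{i,\tau}$ is revealed to the predictor.

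Independently for each $\tau$, with $l=l_\tau$, draw a copy $(U,V)$ of $(U_l,V_l)$. Set $x[2\tau-2]=U$, and let $x[2\tau-1]$ be a sign with conditional mean $\theta_l\xi_{s_l,\tau}V$. If $n$ is even, set $x[n]=0$. The whole construction is independent of the noise.

Next we define the node predictors. Let $M_t=E[x[t]\mid\mathcal W,Y[0],\dots,Y[t-1]]$. Call $t$ *active* if $t=2\tau-1$ and $Y[t-1]\in A_l$ for $l=l_\tau$. At an active time, the nodes of depth $j+i-1$ output $\theta_l\xi_{i,\tau}r_l(Y[t-1])$, for $1\le i\le m$. All other outputs equal $M_t$. For fixed $\mathcal W$, these are sequential predictors.

Let $\Omega$ cut the region containing $A_l$ uniformly at depth $j+s_l-1$, for every $l$. At active times, $\hat X_\Omega[t]$ is the conditional mean of $x[t]$ given $\mathcal W$, the past observations and the hidden indices. At other times it equals $M_t$. No predictor has smaller average loss than $M_t$, so the average regret of every predictor is at least

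$$\sum_tE(\hat X_\Omega[t]-M_t)^2.\tag{13}$$

The same holds conditionally on $\mathcal W$. Fixing the most favorable value of $\mathcal W$ shows that (13) is a lower bound on $\mathcal R(n,D)$.

Fix $\tau$ and $l$. Let $\pi_i$ be the posterior probability of $s_l=i$, given the observations and revealed variables of the first $\tau-1$ pairs. If $l_\tau=l$ and $t=2\tau-1$ is active, then

$$\hat X_\Omega[t]-M_t=\theta_l\,r_l(Y[t-1])\sum_i\big(\mathbf 1\{s_l=i\}-\pi_i\big)\xi_{i,\tau}.$$

The current signs, the pair $(l_\tau,Y[t-1])$, and $(s_l,\pi)$ are mutually independent. This case therefore contributes

$$\frac{\theta_l^2\gamma_l}{J}\Big(1-E\sum_i\pi_i^2\Big)$$

to (13). Also $E\sum_i\pi_i^2\le E\max_i\pi_i=P(\hat s=s_l)$, where $\hat s$ maximizes $\pi_i$.

To bound this probability, adjoin the values $x[2\tau'-1]$, $\tau'<\tau$, to the data. Let $Q$ be the law of the data when $\theta_l$ is replaced by zero. Given $s_l=i$, the likelihood ratio with respect to $Q$ is

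$$L_i=\prod_{\tau'<\tau:\ l_{\tau'}=l}\big(1+\theta_l\,\xi_{i,\tau'}\,r_l(Y[2\tau'-2])\,x[2\tau'-1]\big).$$

It satisfies $E_QL_i^2=(1+\theta_l^2\chi_l/J)^{\tau-1}\le\sqrt m$. By the Cauchy–Schwarz inequality,

$$P(\hat s=s_l)=\frac1m\sum_iE_Q\big[L_i\mathbf 1\{\hat s=i\}\big]\le\frac1m\Big(\sum_iE_QL_i^2\Big)^{1/2}\le m^{-1/4}<\frac67.$$

Thus (13) is at least $\frac T{7J}\sum_l\theta_l^2\gamma_l$, which gives (12). □

*Proof of Theorem 2:* Put $d(z)=b-|z|$. On $(-b,b)$ we have

$$p(z)\asymp d(z)^\alpha,\qquad|p^{(k)}(z)|\le C_k\,d(z)^{\alpha-k}.\tag{14}$$

Write $\Phi_j=2^j\ln(D-j+2)$ and $\Psi_j=n2^{-(\alpha+1)j}$, and let $\Lambda$ be the right side of (6). Note that $\Phi_j\le2\Phi_{j-1}$.

For the upper bound, let $2q+1>\alpha$. Fix $x$ and $h=h_j$, and let $M$ be a large constant. By (11) and (14), the regions within distance $Mh$ of $x\pm b$ contribute at most $Ch^{\alpha+1}$ to $\sum_I\varepsilon_I(x)$. Regions outside the support of $p_x$ contribute nothing.

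On each remaining region $d(y-x)\ge Mh$. Since $|(\ln p)'|\le C/d$, the density $p_x$ varies there by at most a factor of $2$ if $M$ is large enough. Hence $\mathsf Sp_x\le p_x$. As $\mathsf T$ preserves polynomials of degree at most $q$, Taylor's theorem gives

$$|\beta_x(y)|\le Ch^{q+1}d(y-x)^{\alpha-q-1}.$$

These regions thus contribute at most $Ch^{2q+2}\int_h^\infty u^{\alpha-2q-2}du\le Ch^{\alpha+1}$. We conclude that $n\mathcal E_j\le C\Psi_j$.

If $\Phi_0\ge\Psi_0$, the regret is at most $4n\le4\Lambda$. If $\Phi_D\le\Psi_D$, it is at most $C2^D\le C\Lambda$ by (5). Otherwise take the first $j$ with $\Phi_j\ge\Psi_j$. Then $\Phi_j+\Psi_j\le4\Phi_{j-1}\le4\Lambda$, and (5) again gives $C\Lambda$.

For the lower bound, fix $j<D$ and let $k$ be the least integer with $2k>\alpha+1$. Put $\delta=2^{-j}\min\{b,1/k\}$ and $J=\lfloor1/h_j\rfloor+1\ge c2^j$. For $1\le l\le J$, set

$$u_l=1-(l-1)h_j\in[0,1],\qquad A_l=(u_l+b-\delta,\ u_l+b).$$

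These intervals lie at the right ends of distinct regions of depth $j$. Let $H$ be binomial with parameters $(k,1/2)$, and take $U_l=u_l-\delta H$ and $V_l=(-1)^H$.

Only $H=0$ can produce $Y_l\in A_l$. Hence $r_l=1$ on $A_l$, and

$$\gamma_l=2^{-k}P(N>b-\delta)\ge c\delta^{\alpha+1}.$$

To bound $\chi_l$, let $\bar p$ be the density of $Y_l$ and put $z=y-u_l$. Then $\bar p(y)\ge2^{-k}p(z)$, and

$$r_l(y)\bar p(y)=2^{-k}\sum_{i=0}^k(-1)^i\binom ki\,p(z+i\delta).$$

Where $d(z)\ge2k\delta$, this finite difference has modulus at most $C\delta^kd(z)^{\alpha-k}$ by (14). That range contributes at most $C\delta^{2k}\int_\delta^\infty u^{\alpha-2k}du\le C\delta^{\alpha+1}$ to $\chi_l=\int r_l^2\bar p$. The remaining range requires $d(N)<3k\delta$, an event of probability at most $C\delta^{\alpha+1}$. Since $|r_l|\le1$, we get $\chi_l\le C\delta^{\alpha+1}$.

Lemma 2 now gives $\mathcal R\ge c\min\{\Phi_j,\Psi_j\}$ for every $j<D$. The term $j=D$ in (6) is at most twice the term $j=D-1$, so (6) follows.

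For (7), choose $j$ with $2^j\le(n/\ln D)^{1/(\alpha+2)}<2^{j+1}$. Then $0\le j\le D/2$, which gives the lower bound. The upper bound follows from $\min\{\Phi_j,\Psi_j\}\le(\Phi_j^{\alpha+1}\Psi_j)^{1/(\alpha+2)}$. □

*Proof of Theorem 3:* For the upper bound we construct one kernel on $I=\mathbb R$. Rescaling $y$, and dividing $K$ and $\lambda$ by the scale factor, preserves $\int\lambda$ and (3). We may therefore work with $Y=x+N$, where $N$ has the standard normal density $\phi$ and $|x|\le x_0\triangleq1/\sigma$. With $\zeta=y/2+\mathrm i\omega$, Fourier inversion gives

$$\phi(y-x)=\frac1{2\pi}\int_{\mathbb R}e^{\zeta^2/2-\zeta y}e^{\zeta x}\,d\omega.$$

Let $H_l$ be the monic Hermite polynomials, so that $EH_l(N)^2=l!$. The identity $H_l(x+N)=\sum_i\binom li x^{l-i}H_i(N)$ gives

$$EH_l(Y)=x^l,\qquad\|H_l(Y)\|_2\le(1+x_0)^l\sqrt{l!}.$$

For an integer $k\ge1$, put $r^2=8k\ln(2+2x_0)$ and $K=K_1+K_2$, where

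$$\begin{aligned}
K_1(y,y')&=\frac1{2\pi}\int_{|\zeta|\le r}e^{\zeta(y'-y)}\,d\omega,\\
K_2(y,y')&=\frac1{2\pi}\int_{|\zeta|>r}e^{\zeta^2/2-\zeta y}\sum_{l<k}\frac{\zeta^lH_l(y')}{l!}\,d\omega.
\end{aligned}$$

Both are real by symmetry in $\omega$. We use two estimates. Since $|y|\le2|\zeta|$,

$$|e^{\zeta^2/2-\zeta y}|=e^{-y^2/4-|\zeta|^2/2}\le C\sqrt{\phi(y-x)}\,e^{-3|\zeta|^2/8}.\tag{15}$$

For any $c_l\ge0$, the Cauchy–Schwarz inequality gives

$$\sum_l\frac{c_l|\zeta|^l}{\sqrt{l!}}\le\Big(\sum_l4^lc_l^2\Big)^{1/2}e^{|\zeta|^2/8}.\tag{16}$$

Because $Ee^{\zeta Y}=e^{\zeta x+\zeta^2/2}$, the bias is

$$\beta_x(y)=-\frac1{2\pi}\int_{|\zeta|>r}e^{\zeta^2/2-\zeta y}\sum_{l\ge k}\frac{(\zeta x)^l}{l!}\,d\omega.$$

Apply (15), and (16) with $c_l=x_0^l/\sqrt{l!}$ for $l\ge k$. This yields

$$\frac{\beta_x(y)^2}{\phi(y-x)}\le C\,\frac{(2x_0)^{2k}}{k!}\,e^{-y^2/8}.$$

For the second moment, apply Minkowski's inequality, (15), and (16) with $c_l=(1+x_0)^l$ for $l<k$. Since $(2+2x_0)^k=e^{r^2/8}$,

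$$\|K_2(y,Y)\|_2\le C\sqrt{\phi(y-x)}\int_{|\zeta|>r}e^{r^2/8-|\zeta|^2/4}\,d\omega\le C\sqrt{\phi(y-x)}\,e^{-y^2/32}.$$

With $W=\sqrt{(r^2-y^2/4)_+}$, we have $K_1(y,y+u)=e^{yu/2}\sin(Wu)/(\pi u)$. Therefore

$$EK_1(y,Y)^2=\phi(y-x)\int\frac{\sin^2(Wu)}{\pi^2u^2}\,e^{xu-u^2/2}\,du\le CW\phi(y-x).$$

Thus $v_x\le\lambda p_x$ for $\lambda(y)=C(W+e^{-y^2/16})$, and $\int\lambda\le Ck$. By Lemma 1, pooling $m$ predictors has regret at most

$$C\Big(k\ln m+n\,\frac{(2x_0)^{2k}}{k!}\Big).\tag{17}$$

Pool the $m=D+1$ depths and take $k=\lceil2\ln\nu/\ln\ln\nu\rceil$. For large $\nu$ we have $(2x_0)^{2k}/k!\le1/\nu$, which proves the upper bound.

For the lower bound, return to the original scale. Let $U$ be uniform on $\{i/k:0\le i<k\}$, and put $Y=U+N$. Let $\boldsymbol e(y)$ have entries $e_i(y)=P(U=i/k\mid Y=y)$, and set $\boldsymbol G=E[\boldsymbol e(Y)\boldsymbol e(Y)^T]$.

We first bound the eigenvalues of $\boldsymbol G$ from below. For a unit vector $\boldsymbol c$, put $\Pi(z)=\sum_ic_iz^i$. The density of $Y$ is at most $\max p$, so Plancherel's identity gives

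$$\boldsymbol c^T\boldsymbol G\boldsymbol c\ge\frac c{k^2}\int\Big(\sum_ic_i\,p(y-i/k)\Big)^2dy\ge\frac c{k^2}\int_0^1|\Pi(e^{\mathrm i\omega/k})|^2\,d\omega.$$

For $\omega\in[0,1/k]$, the points $z_l=e^{\mathrm i(\omega+l/k)/k}$, $0\le l<k$, are at least $1/(2k^2)$ apart. Lagrange interpolation gives

$$1\le\max_{|z|=1}|\Pi(z)|\le(2k)^{2k-2}\sum_l|\Pi(z_l)|.$$

Hence $\sum_l|\Pi(z_l)|^2\ge k^{-1}(2k)^{4-4k}$. Integrating over $\omega\in[0,1/k]$ shows that all eigenvalues of $\boldsymbol G$ are at least $\mu\triangleq c(2k)^{-4k}$, where we take $c\le1$.

Let $\boldsymbol\psi=\boldsymbol G^{-1/2}\boldsymbol e$, so that $E|\boldsymbol\psi(Y)|^2=k$. Each $\ln e_i$ is an affine function minus a log-sum-exp of affine functions. Thus $e_i$ is unimodal and has total variation at most $2$. The curve $\boldsymbol\psi$ therefore has length at most $2k/\sqrt\mu$.

Choose $J=2^j\in[2k/\sqrt\mu,\,4k/\sqrt\mu)$. Split $\mathbb R$ into intervals $A_1,\dots,A_J$ on each of which this curve has length at most $1$. Take these as the regions of depth $j$. Let $\boldsymbol w_l$ be a unit vector parallel to $\boldsymbol\psi$ at some point of $A_l$. On $A_l$, the vector $\boldsymbol\psi$ is within distance $1$ of the line spanned by $\boldsymbol w_l$, so

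$$(\boldsymbol w_l^T\boldsymbol\psi)^2\ge|\boldsymbol\psi|^2-1.$$

The vector $\sqrt\mu\,\boldsymbol G^{-1/2}\boldsymbol w_l$ has norm at most $1$. Take $U_l=U$, and use the entries of this vector as the conditional means of $V_l$ given $U$. Then $r_l=\sqrt\mu\,\boldsymbol w_l^T\boldsymbol\psi$, so $\chi_l=\mu$ and $\sum_l\gamma_l\ge\mu(k-1)$.

Finally, take $k=\lfloor\ln\nu/(7\ln\ln\nu)\rfloor$. For large $\nu$,

$$J/\mu\le C(2k)^{6k+1}\le\nu\le n.$$

Thus $n\mu/J\ge\ln D$ and $j\le D/2$, so $m=D-j+1\ge\sqrt D$. Lemma 2 gives $\mathcal R(n,D)\ge(k-1)\ln D/28$. □

*Proof of Corollary 1:* Use $m=n+1$ constant predictors, equally spaced in $[-1,1]$. Clipping a Borel function and rounding it to this grid increases its total loss by at most $4$. Apply Lemma 1 with (4) on each region of depth $j$. The regret against every Borel function is then at most

$$C\big(2^j\ln(n+1)+n\mathcal E_j\big)+4.$$

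This is $o(n)$ when $2^j\asymp\sqrt n$. For edge exponent $\alpha$, take $2q+1>\alpha$ and $2^j\asymp(n/\ln n)^{1/(\alpha+2)}$. For Gaussian noise, use (17) with $k=\lceil2\ln n/\ln\ln n\rceil$.

Conversely, suppose that $P(N\in S)=\theta>0$ for a Borel set $S$ of Lebesgue measure zero. Draw the $x[t]$ independently and uniformly from $[-1,1]$. Every sequential predictor has average loss at least $n/3$.

Given the signal, let $f(y)=x[t]$ for the least $t\in\{1,\dots,n\}$ with $y-x[t-1]\in S$, and let $f(y)=0$ if there is none. For $t'\ne t$, the variable $Y[t-1]-x[t'-1]$ has a density, so it almost surely avoids $S$. Hence $f(Y[t-1])=x[t]\mathbf 1\{N[t-1]\in S\}$ almost surely, and $f$ has average loss $(1-\theta)n/3$.

For some fixed signal, the regret against $f$ is therefore at least $\theta n/3$. Dyadic step functions are dense in $L_2$ of any finite Borel measure on $[-b_y,b_y]$. Approximating $f$ under the sum of the laws of the $Y[t-1]$ gives $\mathcal R_\infty(n)\ge\theta n/3$. □

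## III. Examples and Conclusion

The table lists the minimax regret for deep trees, in the ranges of (7) and (8). In these ranges the earlier bounds guarantee only $O(n)$.

| Noise | Order of $\mathcal R(n,D)$ |
|---|---|
| None | $n$ |
| Arcsine ($\alpha=-1/2$) | $n^{2/3}(\ln D)^{1/3}$ |
| Uniform or symmetrically truncated Gaussian ($\alpha=0$) | $(n\ln D)^{1/2}$ |
| Parabolic ($\alpha=1$) | $n^{1/3}(\ln D)^{2/3}$ |
| Gaussian | $\ln D\cdot\ln\nu/\ln\ln\nu$, with $\nu=n/\ln D$ |

The gain also appears at moderate depth. For uniform noise and a tree with $2^D=n$ leaves, (6) has order $\sqrt{n\ln\ln n}$, while both $\sqrt{2^Dn}$ and $2^D$ equal $n$.

This letter has shown that the cost of competing with a deep context tree under additive noise is set by the regularity of the noise, and grows at most logarithmically with the depth. The orders in Theorems 2 and 3 are optimal for general node predictors. We do not claim that the rates in Corollary 1 are optimal for time-invariant competitors. It also remains open whether (6) can be attained with the $O(D)$ operations per sample used in [1].

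## References

[1] Y. Yilmaz and S. S. Kozat, "Competitive randomized nonlinear prediction under additive noise," *IEEE Signal Process. Lett.*, vol. 17, no. 4, pp. 335–339, 2010.

[2] S. S. Kozat, A. C. Singer, and G. C. Zeitler, "Universal piecewise linear prediction via context trees," *IEEE Trans. Signal Process.*, vol. 55, no. 7, pp. 3730–3745, 2007.

[3] F. Willems, Y. Shtarkov, and T. Tjalkens, "The context-tree weighting method: Basic properties," *IEEE Trans. Inform. Theory*, vol. 41, pp. 653–664, 1995.

[4] S. S. Kozat and A. C. Singer, "Competitive prediction under additive noise," *IEEE Trans. Signal Process.*, vol. 57, no. 9, 2009.

[5] A. Moulin, E. Esposito, and D. van der Hoeven, "When lower-order terms dominate: Adaptive expert algorithms for heavy-tailed losses," in *Proc. NeurIPS*, 2025.

[6] A. Block, Y. Dagan, N. Golowich, and A. Rakhlin, "Smoothed online learning is as easy as statistical learning," in *Proc. COLT*, 2022.

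[7] X. Chen and Y. Yu, "Agnostic smoothed online regression with adversarial responses," arXiv:2609.32478, 2026.

[8] S. Balseiro, N. Golrezaei, M. Mahdian, V. Mirrokni, and J. Schneider, "Contextual bandits with cross-learning," in *Proc. NeurIPS*, 2019.

[9] J. Schneider and J. Zimmert, "Optimal cross-learning for contextual bandits with unknown context distributions," in *Proc. NeurIPS*, 2023.

[10] T. Weissman, E. Ordentlich, M. J. Weinberger, A. Somekh-Baruch, and N. Merhav, "Universal filtering via prediction," *IEEE Trans. Inform. Theory*, vol. 53, no. 4, 2007.

[11] N. Cesa-Bianchi, S. Shalev-Shwartz, and O. Shamir, "Online learning of noisy data with kernels," in *Proc. COLT*, 2010.

[12] O. Catoni, "Challenging the empirical mean and empirical variance: A deviation study," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 48, no. 4, pp. 1148–1185, 2012.

[13] O. Wintenberger, "Optimal learning with Bernstein online aggregation," *Mach. Learn.*, vol. 106, pp. 119–141, 2017.

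[14] Y. Polyanskiy and Y. Wu, "Sharp regret bounds for empirical Bayes and compound decision problems," arXiv:2109.03943, 2021.

[15] J. Chen and Y. Wu, "Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation," arXiv:2605.02070, 2026.
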